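# Binary Associative Markov Networks: Integrality by Squaring

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative Markov networks model collections of objects in which related objects prefer a common label. Taskar, Chatalbashev and Koller (2004) proved that, with two labels, a natural linear programming relaxation of inference in these networks has an integral optimum, whatever the topology and clique sizes. This theorem is what makes their max-margin training exact. We derive it from one observation: a number $t\in[0,1]$ is the average of $t^2$ and $1-(1-t)^2$, and both expressions increase with $t$. Every feasible point is therefore the midpoint of two explicit feasible points, which coincide only if the point is integral. The proof uses no step size, case distinction, induction, randomization or determinant.

## 1. Introduction

Neighboring pixels usually belong to the same object, and related documents often share a topic. *Associative Markov networks (AMNs)* express such tendencies by rewarding groups of variables that agree on a label (Taskar et al., 2004). Both prediction and max-margin training in these models require a highest-scoring joint labeling.

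Taskar *et al.* replace this discrete problem with a linear program (LP). Their main theorem says that nothing is lost when there are two labels. They prove it by repeatedly shifting the fractional coordinates of a solution until none remain. The theorem can also be obtained from total unimodularity, or by rounding at a common random threshold (Bertsimas et al., 1999). Threshold rounding is the simplest earlier argument that we know.

In this paper, we give a proof that consists of checking a single formula. We move each coordinate $t$ by $t(1-t)$, in opposite directions for the two labels. Both this move and its negative preserve feasibility, so at a vertex $t(1-t)=0$.

The underlying identity is borrowed. Writing $a$ as the average of $a^2$ and $2a-a^2$ is a standard way to show that the extreme points of $\{a: 0\le a\le 1\}$ in an operator algebra are projections, a result that goes back to Kadison (1951). Our contribution is to observe that this identity respects all the AMN constraints. We know of no earlier use of it for this LP, although so short an argument may be folklore for related polytopes.

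## 2. Markov Networks

We consider nodes $i=1,\dots,N$, each taking a label in $\{1,\dots,K\}$, and a finite family $\mathcal C$ of non-empty sets of nodes, called *cliques*. A Markov network attaches a positive potential to each node and each clique. The probability of a labeling is proportional to the product of these potentials. A *MAP assignment* is a labeling of greatest probability.

We encode a labeling by indicators: $y_i^k=1$ if node $i$ has label $k$, and $y_c^k=\prod_{i\in c}y_i^k$. Let $\mathcal Y$ be the set of vectors $\mathbf y$ obtained in this way. The index $a$ will range over both nodes and cliques. Superscripts on indexed variables are labels, not powers.

## 3. Associative Markov Networks

Greig *et al.* (1989) showed that attractive binary pairwise models can be solved by minimum cut, and Kleinberg and Tardos (1999) gave LP-based approximations for more labels. AMNs allow cliques of any size and rewards that depend on the label. Node $i$ has an arbitrary log-potential $\theta_i^k$ for label $k$. Clique $c$ has log-potential $\theta_c^k\ge0$ if all its nodes take label $k$, and $0$ if they disagree.

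The MAP problem is thus to maximize $\theta\cdot\mathbf y=\sum_{a,k}\theta_a^ky_a^k$ over $\mathcal Y$. Its relaxation is

$$
\begin{aligned}
\max\quad&\theta\cdot\mathbf y\\
\text{s.t.}\quad& y_a^k\ge0,\quad\forall a,k;\qquad \sum_k y_i^k=1,\quad\forall i;\\
&y_c^k\le y_i^k,\quad\forall c\in\mathcal C,\ i\in c,\ k.
\end{aligned}\tag{1}
$$

The feasible set $\mathcal Y'$ is a polytope that contains $\mathcal Y$ and has all coordinates in $[0,1]$. A *vertex* is a feasible point that is not the midpoint of two distinct feasible points. We use the basic fact that a linear function on a non-empty polytope attains its maximum at a vertex (Bertsimas & Tsitsiklis, 1997, Ch. 2).

**Theorem 3.1** *If $K=2$, every vertex of $\mathcal Y'$ is integral. Hence Eq. (1) has an integral optimal solution for every real vector $\theta$.*

The proof is in Appendix A. This statement contains Theorem 3.1 of Taskar *et al.* for both of their programs, the pairwise one being the case where all cliques have size two.

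Their displayed programs omit the bounds $y_c^k\ge0$, but this does not affect the conclusion. When all $\theta_c^k\ge0$, raising negative clique coordinates to zero preserves feasibility and does not lower the objective, so an optimum of Eq. (1) is also optimal without the bounds. When some $\theta_c^k<0$, the network is not associative and the program without the bounds is unbounded.

The same proof shows how to round an optimum that is not a vertex.

**Corollary 3.2** *Let $K=2$ and let $\mathbf y$ be optimal for Eq. (1). Rounding all label-1 coordinates down and all label-2 coordinates up gives an integral optimal solution.*

The restriction to two labels is necessary. Take $K=3$ and a triangle on the nodes $1,2,3$. Set $\theta_{\{i,j\}}^k=1$ when $\{i,j,k\}=\{1,2,3\}$, and set all other coefficients to zero. Any two rewards demand different labels at a shared node, so an integral solution scores at most $1$. The fractional solution with $y_i^k=\frac12$ for $k\ne i$ collects half of each reward and scores $\frac32$.

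## 4. Max Margin AMNs

For completeness, we recover the consequence for learning. The reduction in this section is that of Taskar *et al.* (2004).

Let the log-potentials be $\mathbf w_n^k\cdot\mathbf x_i$ for nodes and $\mathbf w_c^k\cdot\mathbf x_c$ for cliques. The clique features satisfy $\mathbf x_c\ge0$, and cliques may share weights. Write $\mathbf{wXy}$ for the resulting score of $\mathbf y$, and $\mathbf y_n$ for the node coordinates of $\mathbf y$. Given a training labeling $\hat{\mathbf y}$ and $C>0$, max-margin estimation is the quadratic program (QP)

$$
\begin{aligned}
\min\quad&\tfrac12\|\mathbf w\|^2+C\xi\\
\text{s.t.}\quad&\mathbf{wX}(\hat{\mathbf y}-\mathbf y)\ge N-\hat{\mathbf y}_n\cdot\mathbf y_n-\xi,\quad\forall\mathbf y\in\mathcal Y;\\
&\mathbf w_c^k\ge0,\quad\forall c,k.
\end{aligned}\tag{2}
$$

It has exponentially many constraints. Replacing them with the dual of Eq. (1) gives a QP of polynomial size:

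$$
\begin{aligned}
\min\quad&\tfrac12\|\mathbf w\|^2+C\xi\\
\text{s.t.}\quad&\mathbf{wX}\hat{\mathbf y}-N+\xi\ge\sum_i z_i;\qquad \mathbf w_c^k\ge0,\quad\forall c,k;\\
&z_i-\sum_{c\ni i}z_{ci}^k\ge\mathbf w_n^k\cdot\mathbf x_i-\hat y_i^k,\quad\forall i,k;\\
&\sum_{i\in c}z_{ci}^k\ge\mathbf w_c^k\cdot\mathbf x_c,\quad\forall c,k;\qquad z_{ci}^k\ge0,\quad\forall c,\ i\in c,\ k.
\end{aligned}\tag{3}
$$

**Corollary 4.1** *If $K=2$, Eq. (2) and Eq. (3) admit the same feasible pairs $(\mathbf w,\xi)$, and hence the same optimal weights.*

The proof is in Appendix B.

## 5. Comparison of Proofs

We compare the proof in Appendix A with three earlier routes to the theorem.

**Uniform shifts.** Taskar *et al.* (2004) first set each clique variable to a minimum of node variables. They then separate fractional from integral coordinates and choose a step length. Finally, they check that the shift commutes with the minima, compute the change in the objective, and iterate. Arguing at a vertex removes the iteration; see Weller *et al.* (2016) for short perturbation proofs in pairwise models. A uniform shift must still exempt the integral coordinates, and its length must be fitted to the given point. Our proof keeps their idea of moving the two labels in opposite directions, but needs neither precaution: the displacement $t(1-t)$ vanishes at $0$ and $1$ and never overshoots.

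**Order constraints.** Eliminating $y_i^2$ and replacing $y_c^2$ by $1-y_c^2$ turns $\mathcal Y'$ into an order polytope, whose vertices are known to be integral (Stanley, 1986). Alternatively, the transformed constraint matrix is totally unimodular, so the theorem of Hoffman and Kruskal (1956) applies. These derivations are brief because they cite another integrality theorem. Our proof uses no such theorem and no change of variables.

**Threshold rounding.** Following Bertsimas *et al.* (1999), draw $\alpha$ uniformly from $(0,1)$. Round $y_a^1$ to $1$ exactly when $y_a^1>\alpha$, and round $y_a^2$ to $1$ exactly when $y_a^2\ge1-\alpha$. One checks that each outcome is feasible, computes that the expected outcome is $\mathbf y$, and concludes that some outcome scores at least as well as $\mathbf y$. This is the level-set decomposition behind the extension of Lovász (1983).

That proof is already short, and our gain over it lies in the tools used more than in the line count. It builds a distribution on integral solutions with prescribed means. Ours exhibits just two points, $\mathbf y+\mathbf d$ and $\mathbf y-\mathbf d$, whose mean needs no computation, so only the feasibility check remains. The points are given by one quadratic polynomial, with no threshold, tie-breaking rule or expectation. In exchange, we use the fact that an optimum is attained at a vertex, and we do not obtain an explicit decomposition into integral points.

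## 6. Conclusion

Exact inference and exact max-margin training in binary AMNs follow from the monotonicity of $t^2$ and $1-(1-t)^2$ on the unit interval. The proof also shows the role of each assumption. The associative structure gives inequalities that compare only coordinates of the same label, and increasing maps preserve these. Having two labels makes the two displacements at each node cancel. Topology and clique size never enter.

## A. Binary AMNs

**Proof** (For Theorem 3.1) Given $\mathbf y\in\mathcal Y'$, put

$$d_a^k=(-1)^k\,y_a^k\,(1-y_a^k).$$

Each of the points $\mathbf y\pm\mathbf d$ arises by applying one of the maps

$$t\mapsto t-t(1-t)=t^2,\qquad t\mapsto t+t(1-t)=1-(1-t)^2$$

to all label-1 coordinates, and the other map to all label-2 coordinates. Both maps are non-negative and increasing on $[0,1]$, so the inequalities $y_a^k\ge0$ and $y_c^k\le y_i^k$ are preserved. The equations $y_i^1+y_i^2=1$ are preserved because $d_i^1+d_i^2=-y_i^1y_i^2+y_i^2y_i^1=0$. Thus $\mathbf y\pm\mathbf d\in\mathcal Y'$. If $\mathbf y$ is a vertex, then $\mathbf d=0$, so every $y_a^k$ is $0$ or $1$. ∎

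**Proof** (For Corollary 3.2) The points $\mathbf y\pm\mathbf d$ are feasible and their midpoint is optimal, so both are optimal. We may therefore apply the map $\mathbf y\mapsto\mathbf y+\mathbf d$ repeatedly, recomputing $\mathbf d$ each time. After $n$ steps, a label-1 coordinate $t$ has become $t^{2^n}$, and a label-2 coordinate $t$ has become $1-(1-t)^{2^n}$. These tend to $\lfloor t\rfloor$ and $\lceil t\rceil$, respectively. The set of optimal solutions is closed, so it contains the limit. ∎

An optimum exists by compactness, so this second argument yields an integral optimum without using any fact about vertices.

## B. Exact Max Margin Estimation

**Proof** (For Corollary 4.1) Fix $\mathbf w$ with all $\mathbf w_c^k\ge0$, and set

$$\theta_i^k=\mathbf w_n^k\cdot\mathbf x_i-\hat y_i^k,\qquad\theta_c^k=\mathbf w_c^k\cdot\mathbf x_c\ge0.$$

The margin constraints of Eq. (2) say that

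$$\mathbf{wX}\hat{\mathbf y}-N+\xi\ge\max_{\mathbf y\in\mathcal Y}\theta\cdot\mathbf y.\tag{4}$$

By Theorem 3.1, Eq. (1) has an integral optimum. Raising each of its clique coordinates to $\prod_{i\in c}y_i^k$ gives a point of $\mathcal Y$, and does not lower the objective since $\theta_c^k\ge0$. As $\mathcal Y\subseteq\mathcal Y'$, the maximum in Eq. (4) equals the value of Eq. (1).

A feasible, bounded LP has a dual that attains the same optimal value (Bertsimas & Tsitsiklis, 1997, Ch. 4). The dual of Eq. (1) minimizes $\sum_i z_i$ subject to the last two lines of Eq. (3). Hence Eq. (4) holds if and only if some $\mathbf z$ satisfying those two lines has $\sum_i z_i\le\mathbf{wX}\hat{\mathbf y}-N+\xi$. This is exactly the feasibility of $(\mathbf w,\xi)$ in Eq. (3). The two programs have the same objective, which does not involve $\mathbf z$, so their optimal weights agree. ∎
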